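\documentclass[reprint,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Po}{\operatorname{Po}}

\begin{document}

\title{Sparse systems of random linear equations with non-negative solutions:\\ An all-or-nothing transition and an explicit solvable phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-negative solutions of random linear systems have been studied mainly for dense matrices, although the networks that motivate the problem are sparse. We consider $N$ equations for $\alpha N$ unknowns, each entering $k\ge3$ randomly chosen equations. The signs of the coefficients are independent, with any bias $p\in(0,1)$, and their magnitudes follow an arbitrary fixed law. We prove that non-zero non-negative solutions of the homogeneous system appear at a sharp threshold. At any fixed distance above it we find explicit formulas for the number of unknowns that can be positive and for the dimension of the solution cone. For a sparse right-hand side we find the limiting law of the least number of unknowns whose deletion destroys solvability. These formulas involve only $\alpha$, $k$ and $p$. The threshold itself does depend on the magnitudes, at least for large $k$. We neither compute it nor show that it converges as $N\to\infty$.
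\end{abstract}

\maketitle

\section{Introduction}

Stationary states of chemical and ecological networks obey linear balance equations. The unknowns are fluxes or abundances, so only non-negative solutions have a meaning. When the network is large and poorly known, one draws the coefficients at random and asks what happens typically.

Landmann and Engel located the transition between an unsolvable and a solvable phase for dense Gaussian matrices of non-zero mean \cite{LE1}. They then studied the interior of the two phases \cite{LE2}. They described the unsolvable phase by the residual norm and the solvable phase by its robustness, in particular by the least number of unknowns that must be deleted to destroy all solutions. Their calculation assumes replica symmetry, which, as they note, may fail in the solvable phase. Rigorous work on related dense problems ranges from Wendel's theorem \cite{Wendel} and its use in \cite{DT} to a recent formula for the free energy of the spherical perceptron \cite{OAI}.

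A reaction, however, involves only a few species. In such a sparse system the vectors are far from general position, and no central limit theorem removes the dependence on the law of the coefficients. If this law is biased, as it is in \cite{LE1,LE2}, the sign symmetry behind Wendel's theorem is lost as well. Sparse reaction networks have been studied through Boolean relaxations of the balance equations \cite{Seganti} and through their connectivity \cite{MEF}. Sparse equations \emph{without} sign constraints are well understood \cite{Ayre,Rank,XOR}. We know of no corresponding result for non-negative solutions of biased sparse systems.

Here we prove that their transition is of all-or-nothing type, assuming that each unknown enters $k\ge3$ equations with independent signs. Below a sharp threshold the homogeneous system has only the zero solution. Above it, almost every unknown that is not excluded by a simple sign argument is positive in some solution. The robustness measure of \cite{LE2}, for a sparse right-hand side, becomes a minimum of independent Poisson variables. No assumption of replica symmetry is needed.

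The proof of sharpness follows the strategy of Friedgut and uses Bourgain's theorem \cite{Friedgut}. For the solvable phase we adapt the pinning and cavity arguments of \cite{Ayre,Rank,XOR} from linear subspaces to convex cones. In those works extra constraints are inserted to remove short linear relations. Here we show that, once a solution exists, the system produces such constraints by itself.

Section~\ref{sec:problem} defines the model and states the main theorem. Section~\ref{sec:farkas} contains the dual problem and two preparatory lemmas. Sharpness is proved in Section~\ref{sec:sharp}. Sections~\ref{sec:unsolvable} and \ref{sec:solvable} treat the two phases, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem and notation}\label{sec:problem}

\subsection{Sparse systems of random linear equations}

We consider the system
\begin{equation}\label{eq:system}
\sum_{\mu=1}^S x_\mu a_\mu=b,\qquad x\ge0,
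\end{equation}
in $\R^N$. The vectors $a_1,a_2,\dots$ are independent copies of
\begin{equation}\label{eq:vector}
a=\xi_1e_{i_1}+\dots+\xi_ke_{i_k}.
\end{equation}
Here $k\ge3$ is fixed, the $e_i$ are the unit vectors, and $(i_1,\dots,i_k)$ is a uniform sequence of distinct indices. We call the $k$ terms the \emph{entries} of $a$ and say that $a$ \emph{covers} the equations $i_1,\dots,i_k$.

The coefficient vector $\xi\in(\R\setminus\{0\})^k$ is independent of the positions, and its law does not depend on $N$. Our only assumption on it is that \emph{the signs of $\xi_1,\dots,\xi_k$ are independent, each positive with probability $p\in(0,1)$}. The magnitudes may depend on each other and on the signs. Independent Gaussian coefficients of any mean are an example. We put
\[
p_+=p,\qquad p_-=q=1-p,\qquad w=\min(p,q).
\]
The abbreviation whp means with probability tending to one as $N\to\infty$. For a set $I$ of equations, $\R^I$ is the space of vectors supported in $I$.

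A positive fraction of the equations contain no unknown, so a generic dense $b$ admits no solution. The natural questions concern $b=0$ and sparse $b$. The homogeneous case also covers a constant background: add $A>0$ to every matrix element and take all $b_i=B>0$. As soon as one equation of the sparse system is empty, the shifted system is solvable exactly when \eqref{eq:system} has a solution $x\ne0$ for $b=0$.

\subsection{Quantities describing the two phases}

Let $T$ be the least $S$ for which \eqref{eq:system} with $b=0$ has a solution $x\neq0$. Let $\alpha_c(N)$ be the smallest median of $T/N$.

The solutions for $b=0$ form a cone $\mathcal X$. An unknown is \emph{active} if it is positive somewhere on $\mathcal X$, and $U$ is the number of active unknowns.

If all coefficients in a homogeneous equation have the same sign, its unknowns must vanish. Deleting such unknowns repeatedly leaves the \emph{core}. This is the largest set of vectors in which both signs occur in every covered equation. It contains all active unknowns.

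For $b\ne0$, let $D(b)$ be the least number of unknowns whose deletion makes \eqref{eq:system} unsolvable. Thus $D(b)\ge1$ exactly when the system is solvable. This is the minimal step cost of \cite{LE2}. In metabolic modelling it is the size of a smallest cut set \cite{Klamt}.

\subsection{The main result}

For $t>0$ define
\begin{equation}
\Psi(t)=1-pe^{-qt}-qe^{-pt},\qquad \Lambda(t)=\frac{t}{k\Psi(t)^{k-1}}.
\end{equation}

\begin{lemma}\label{lem:branches}
The function $\Lambda$ decreases strictly from $\infty$ to a minimum $\alpha_*$ and then increases strictly to $\infty$.
\end{lemma}

\begin{proof}
The limits are clear. Assume $q\le p$, by symmetry. The derivative $\Lambda'$ has the sign of $g=\Psi-(k-1)t\Psi'$. We have
\[
g'(t)=pq\sum_{s=\pm}e^{-p_st}\big[(k-1)p_st-(k-2)\big],
\]
which is positive for $qt>u_0:=(k-2)/(k-1)$. It remains to show that $g<0$ for $0<qt\le u_0$. Write $g=pqt\,[\beta(qt)+\beta(pt)]$, where
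\[
\beta(u)=\frac{1-e^{-u}}u-(k-1)e^{-u}\le\tfrac12-(k-\tfrac32)e^{-u}.
\]
The bound gives $\beta(u)<-0.4$ for $u\le u_0$: use $u_0=1/2$ if $k=3$ and $u_0<1$ if $k\ge4$. It also gives $\beta(u)<0.4$ for $u\le5/2$, while $\beta(u)<1/u\le0.4$ for larger $u$.
\end{proof}

For $\alpha\ge\alpha_*$ the equation $\Lambda(t)=\alpha$ therefore has roots $\tilde t(\alpha)\le t(\alpha)$. Both are continuous in $\alpha$. The first is strictly decreasing and the second strictly increasing. With $t=t(\alpha)$ put
\begin{equation}\label{eq:order}
\phi_\pm=1-e^{-p_\pm t},\qquad \psi=\Psi(t)=p\phi_-+q\phi_+ .
\end{equation}

\begin{theorem}\label{thm:main}
For the ensemble \eqref{eq:vector} the following hold.

(a) $T/N-\alpha_c(N)\to0$ in probability, and
\[
\alpha_*\le\liminf\alpha_c(N)\le\limsup\alpha_c(N)\le w^{-k}\log2 .
\]

Now fix $\alpha,\delta>0$ and let $S=\lfloor\alpha N\rfloor$.

(b) Let $N\to\infty$ through values with $\alpha\le\alpha_c(N)-\delta$. Then whp $\mathcal X=\{0\}$. For each fixed $j$, whp no non-zero $b$ supported in the first $j$ equations admits a solution.

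(c) Let $N\to\infty$ through values with $\alpha\ge\alpha_c(N)+\delta$. Then, in probability,
\begin{equation}\label{eq:size}
\frac UN\to\alpha\psi^k,\qquad \frac{\dim\mathcal X}N\to\alpha\psi^k-\phi_+\phi_- ,
\end{equation}
and whp only $o(N)$ unknowns of the core are inactive. If $b\neq0$ is deterministic, with fixed numbers $j_+$ of positive and $j_-$ of negative components, then for every $d\ge1$
\begin{equation}\label{eq:robust}
\PP\big(D(b)\ge d\big)\to\prod_{s=\pm}\PP\big(\Po(p_st)\ge d\big)^{j_s},
\end{equation}
where $\Po(u)$ is a Poisson variable of mean $u$. In particular \eqref{eq:system} is solvable with limiting probability $\phi_+^{j_+}\phi_-^{j_-}$.
\end{theorem}

The transition is discontinuous. For $k=3$ and $p=1/2$, the value $\alpha_*\approx1.637$ is the pure-literal threshold of random 3-SAT \cite{Molloy}, and the active fraction jumps from zero to more than $0.36$.

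\section{Farkas' lemma and short relations}\label{sec:farkas}

Let $C_n$ be the cone of non-negative combinations of $a_1,\dots,a_n$. System \eqref{eq:system} is solvable exactly when $b\in C_S$. In its homogeneous form, due to Gordan, Farkas' lemma says that $T>n$ exactly when
\begin{equation}\label{eq:dual}
Y_n=\{y\in\R^N:\ a_\mu\cdot y>0\text{ for all }\mu\le n\}
\end{equation}
is non-empty. We first exclude solutions of small support by a standard expansion estimate.

\begin{lemma}\label{lem:small}
Fix $K\ge1$ and let $c_0=(70Kk^3)^{-2}$. Whp, for all $1\le m\le c_0N$, any $m$ of the first $KN$ vectors cover more than $(k-\frac32)m$ equations and are linearly independent.
\end{lemma}

\begin{proof}
Expose the $km$ positions of $m$ given vectors one at a time. Each repeats an earlier one with conditional probability at most $2km/N$. The probability of at least $3m/2$ repetitions is thus at most $(2ek^2m/N)^{3m/2}$. There are at most $(eKN/m)^m$ sets of $m$ vectors, so the total failure probability is at most
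\[
\sum_{1\le m\le c_0N}\big(35Kk^3\sqrt{m/N}\big)^m .
\]
Each term is at most $2^{-m}$ and tends to zero, so the sum tends to zero. A minimal dependent set covers each of its equations at least twice. It therefore covers at most $km/2\le(k-\frac32)m$ equations.
\end{proof}

Let $\Sigma_n\subset\{\pm\}^N$ be the set of sign patterns of those $y\in Y_n$ that have no zero component. Since $Y_n$ is open, $T>n$ exactly when $\Sigma_n\ne\emptyset$. A vector \eqref{eq:vector} \emph{rejects} a pattern $\sigma$ if $\sgn\xi_l=-\sigma_{i_l}$ for every $l$. A pattern rejected by one of $a_1,\dots,a_n$ does not belong to $\Sigma_n$. Hence
\[
\PP(T>n)\le2^N(1-w^k)^n,
\]
which gives the upper bound in Theorem~\ref{thm:main}(a).

The next lemma says that a non-zero vector of $C_n$ on a few prescribed equations signals an imminent transition. It uses Friedgut's device of replacing one-variable conditions by random constraints \cite{Friedgut}. Let $\pi_{n,m}$ be the probability that $T>n$ and that $C_n$ contains a non-zero vector supported in the first $m$ equations.

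\begin{lemma}\label{lem:replace}
For all $m$ and $\varepsilon>0$ there is an $L$ such that, for large $N$ and all $n$,
\[
\PP(n<T\le n+L)\ge2^{-m}\pi_{n,m}-\varepsilon .
\]
\end{lemma}

\begin{proof}
A \emph{unit condition} chooses $i$ and $s$ uniformly and rejects all patterns with $\sigma_i\neq s$. Let $\Sigma$ be a non-empty set of patterns, and suppose that a unit condition rejects all of $\Sigma$ with probability at least $\eta$. Then at least $\eta N$ coordinates have one and the same constant value on $\Sigma$. A random vector therefore rejects all of $\Sigma$ with probability at least $(w\eta/2)^k$.

It follows that there is an $L_1(\eta)$ with this property: for every $\Sigma$, replacing one unit condition by $L_1$ independent vectors lowers the probability of rejecting all of $\Sigma$ by at most $\eta$. Replacing $m$ independent unit conditions one at a time, conditionally on everything else, lowers it by at most $m\eta$.

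Apply this to $\Sigma_n$, on the event $T>n$. By permutation symmetry, with probability $\pi_{n,m}-o(1)$ we have $T>n$, the $m$ positions of the unit conditions are distinct, and they support a non-zero $c\in C_n$. With conditional probability at least $2^{-m}$, the conditions then demand $\sigma_i=-\sgn c_i$ on the support of $c$. Since $c\cdot y>0$ on $Y_n$, they reject all of $\Sigma_n$. Take $\eta=\varepsilon/(2m)$ and $L=mL_1$.
\end{proof}

\section{Sharpness of the transition}\label{sec:sharp}

We use Bourgain's theorem \cite{Friedgut} in the following form \cite[Sec.~10.5]{ODonnell}.

\emph{For all $v,K'>0$ there are $\tau>0$ and $m$ with the following property. Let $f$ be a $\{0,1\}$-valued function of independent, identically distributed variables $\omega_1,\dots,\omega_n$. Suppose that $v\le\E f\le1-v$ and
\[
\sum_\mu\PP(\text{resampling $\omega_\mu$ changes $f$})\le K'.
\]
Then with probability at least $\tau$ there is a set $B$ of at most $m$ indices with $|\E[f\mid\omega_B]-\E f|\ge\tau$.}

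The statement in \cite{ODonnell} has a finite state space and a numerical lower bound on the variance. The first restriction is removed by approximating $f$, at fixed $n$, on a finite product partition. The second is removed by taking the conjunction or disjunction of a bounded number of independent copies of $f$.

Suppose that $T/N-\alpha_c(N)$ does not tend to zero in probability. Then there are $v,\delta>0$ such that, for infinitely many $N$, we have $v\le\PP(T\le n)\le1-v$ on an interval of at least $\delta N$ integers $n=O(N)$. By averaging, this interval contains an $n$ with
\begin{equation}\label{eq:flat}
\PP(T=n)=O(1/N),\quad \PP(|T-n|\le\sqrt N)=o(1).
\end{equation}

Let $f$ be the indicator of $T\le n$, a symmetric function of $a_1,\dots,a_n$. Resampling one vector changes $f$ with probability at most $2\PP(T=n)$, so Bourgain's theorem applies. Together with Lemma~\ref{lem:small}, it gives a fixed, linearly independent set $B$ of at most $m$ vectors such that conditioning on them changes $\E f$ by at least $\tau$.

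Put $n'=n-|B|$. The conditional expectation is at least $\PP(T\le n')=\E f-o(1)$, so the change is an increase. Hence, with probability at least $\tau$, the vectors $a_1,\dots,a_{n'}$ admit no non-zero solution for $b=0$ but do so together with $B$.

Such a solution uses some $a_\mu$, because $B$ is linearly independent. The part formed by the $a_\mu$ is non-zero because $T>n'$, and it is supported in the equations covered by $B$. By symmetry $\pi_{n',km}\ge\tau$. Lemma~\ref{lem:replace} now contradicts \eqref{eq:flat}.

This proves Theorem~\ref{thm:main}(a) apart from the lower bound $\alpha_*$, which is obtained in Section~\ref{sec:cavity}.

\section{The unsolvable phase}\label{sec:unsolvable}

If $\alpha\le\alpha_c(N)-\delta$, sharpness gives $\PP(T\le S+L)\to0$ for every fixed $L$. Lemma~\ref{lem:replace} then gives $\pi_{S,j}\to0$. This proves Theorem~\ref{thm:main}(b).

The residual norm $r=\operatorname{dist}(b,C_S)$ of \cite{LE2} can be computed when there is no bias. Call the ensemble \emph{symmetric} if the law of $\xi$ is unchanged by reversing the sign of any one coefficient. The argument below is a relative of the projection identities in \cite{KS,Kabluchko} and of McDiarmid's comparison of random orientations with percolation \cite{McDiarmid}.

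\begin{proposition}\label{prop:residual}
For a symmetric ensemble in the setting of Theorem~\ref{thm:main}(b), and any deterministic $b\in\R^N$,
\[
\E r^2=\big(1-\alpha/2+o(1)\big)\|b\|^2 .
\]
Consequently, symmetric ensembles have $\limsup\alpha_c(N)\le2$.
\end{proposition}

\begin{proof}
For a convex cone $C$, the function $x\mapsto\operatorname{dist}(b-xa,C)$ is convex. Of its infima over $x\ge0$ and $x\le0$, the larger is its value at $0$ and the smaller is its infimum over $\R$. So the distances from $b$ to $C+\R_+a$ and $C-\R_+a$ are, in some order, the distances to $C$ and $C+\R a$.

Apply this to each vector in turn. It shows that $r$ has the law of the distance from $b$ to the linear span of a random set $H$, which contains each $a_\mu$ independently with probability $1/2$.

By this identity and Theorem~\ref{thm:main}(b) with $j=k$, a given member of $H$ lies in the span of the others with probability $o(1)$. The mean rank of $H$ is thus $S/2-o(N)$. The law of $H$ is invariant under signed permutations of the coordinates. The mean orthogonal projection onto its span is therefore $\alpha/2+o(1)$ times the identity. The last claim follows from $r^2\ge0$.
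\end{proof}

With the same sign statistics, other magnitudes can make the unsolvable phase much larger.

\begin{proposition}\label{prop:nonuniversal}
Let the coefficients be independent and equal to $k$ or $-1$, each with probability $1/2$. For all large $k$, $\liminf\alpha_c(N)\ge2^{k/4}$.
\end{proposition}

\begin{proof}
Take $\alpha=K=2^{k/4}$. Let $W_0$ be the set of vectors with at most two positive entries. Whp $0<|W_0|\le\alpha k^22^{-k}N$, which is below $c_0N/2$ for large $k$.

Start with $W=W_0$, and keep adding any vector that has at least three entries in equations covered by $W$. After $|W_0|$ additions, $W$ would cover at most $(k-\frac32)|W|$ equations. By Lemma~\ref{lem:small} the process stops earlier, and $W$ is linearly independent.

Choose $z$ with $a\cdot z=1$ for all $a\in W$. Let $y$ be the indicator vector of the equations not covered by $W$. Every vector outside $W$ has a positive entry in such an equation, so $a\cdot y\ge k-(k-1)>0$. Also $a\cdot y=0$ on $W$. Hence $y+\varepsilon z\in Y_S$ for small $\varepsilon>0$.
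\end{proof}

\section{The solvable phase}\label{sec:solvable}

It suffices to prove the remaining claims along some subsequence of any given subsequence. We may therefore assume $\alpha_c(N)\to\alpha_0$.

Until Section~\ref{sec:fixed}, the vectors arrive at the times of an independent Poisson process of rate $N$, and $C(\alpha)$ is the cone at time $\alpha$. We use the Mecke formula \cite{LP}: the mean number of vectors with a given property is $\alpha N$ times the probability that an independent extra vector has this property after it is added. The same holds for ordered pairs, with the factor $(\alpha N)^2$.

For a cone $C$, let $\phi_s(C)$ be the fraction of equations $i$ with $se_i\in C$. An entry $\xi e_i$ is \emph{removable} in $C$ if $-\xi e_i\in C$. A new random entry is removable with probability
\[
\psi(C)=p\phi_-(C)+q\phi_+(C).
\]
Equation $i$ is \emph{frozen} if both $e_i$ and $-e_i$ lie in $C$.

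\subsection{One solution freezes many equations}

\begin{lemma}\label{lem:seed}
For $\alpha>\alpha_0$ and $\varepsilon>0$ there is a $\rho>0$ such that $C(\alpha)$ has at least $\rho N$ frozen equations with probability at least $1-\varepsilon-o(1)$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $\alpha_1=\alpha-3\eta>\alpha_0$, and write $C=C(\alpha_1)$. By sharpness and Lemma~\ref{lem:small}, whp $U\ge c_0N$ at time $\alpha_1$.

Let $h(C)$ be the probability that $-a\in C$ for a new vector $a$. This is the probability that $a$ is active once it is added. Since $h$ increases with the cone, the Mecke formula gives
\[
\E[U;\,h(C)<h_0]\le\alpha_1Nh_0 .
\]
For $h_0=\varepsilon c_0/\alpha_1$ we obtain $\PP(h(C)<h_0)\le\varepsilon+o(1)$. From now on condition on a cone $C$ with $h(C)\ge h_0$.

Write a vector as $a(i,u)$, where $i=i_1$ and $u=(\xi,i_2,\dots,i_k)$. Up to $O(1/N)$ in total variation, $i$ and $u$ are independent. There is thus a sign $s$ for which
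\[
\Gamma=\{(i,u):\ -a(i,u)\in C,\ \sgn\xi_1=s\}
\]
has product measure at least $h_0/3$. Call $a(i,u)$ and $a(i',u')$ \emph{matched} if all four of $(i,u)$, $(i',u)$, $(i,u')$, $(i',u')$ lie in $\Gamma$. By two applications of the Cauchy--Schwarz inequality, two independent vectors are matched with probability at least $\theta-o(1)$, where $\theta=(h_0/3)^4$. Once two matched vectors have been added, the cone contains
\begin{align*}
a(i,u)-a(i',u)&=\xi_1(e_i-e_{i'}),\\
a(i',u')-a(i,u')&=\xi'_1(e_{i'}-e_i).
\end{align*}
Since $\xi_1$ and $\xi_1'$ have the same sign, it contains $\pm(e_i-e_{i'})$.

Consider the next $n=\lfloor\eta N\rfloor$ vectors. Whp they arrive before time $\alpha_1+2\eta$. The number of matched ordered pairs among them has variance $O(n^3)$, so whp one of them is matched to at least $\theta n/2$ others. By Chebyshev's inequality, whp at most $3n$ ordered pairs, including the diagonal, share their first position. By Cauchy--Schwarz, these $\theta n/2$ vectors therefore have at least $\theta^2n/12$ distinct first positions.

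We have found a set $V$ of at least $\rho N$ equations, with $\rho=\theta^2\eta/13$, such that $e_i-e_{i'}\in C(\alpha_1+2\eta)$ for all $i,i'\in V$. In the remaining time, whp an all-positive and an all-negative vector supported in $V$ arrive. For either of them and any $i\in V$, the cone $C(\alpha)$ contains
\[
a+\sum_l\xi_l(e_i-e_{i_l})=\Big(\sum_l\xi_l\Big)e_i .
\]
Hence every equation of $V$ is frozen.
\end{proof}

\subsection{Frozen equations remove short relations}

Let $I$ consist of $m$ independent uniform equations $i_1,\dots,i_m$. Put $\Phi(C)=\phi_+(C)+\phi_-(C)$ and
\[
\Delta_m(C)=\E_I\,\Phi(C+\R^I)-\Phi(C).
\]
We say that $C$ \emph{splits} on $I$ if every $c\in C\cap\R^I$ has all its terms $c_ie_i$ in $C$. If it does not split, then for some $l$ one of $\pm e_{i_l}$ lies outside $C$ but inside the sum of $C$ and the other $m-1$ coordinate axes. Therefore
\begin{equation}\label{eq:split}
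\PP_I(C\text{ does not split on }I)\le m\Delta_m(C).
\end{equation}

\begin{lemma}\label{lem:pin}
For $\alpha_0<\alpha_1<\alpha_2$ and every $m$,
\[
\int_{\alpha_1}^{\alpha_2}\E\Delta_m(C(\alpha))\,d\alpha\to0 .
\]
\end{lemma}

\begin{proof}
Let $F_n$ be the event that $C_n$ has at least $\rho N$ frozen equations. Given $i$ and $s$, suppose that a new vector has first position $i$, first sign $s$, and all other positions frozen. Adding it puts $se_i$ into the cone. On $F_n$ this has probability at least $\gamma/N$, where $\gamma=w(\rho/2)^{k-1}$. These events are disjoint for different $(i,s)$.

The cone $C_n+\R^I$ is the union of the $2^m$ cones $C_n+\sum_l\R_+s_le_{i_l}$. Summing over the positions and signs of the next $m$ vectors, we get on $F_n$
\[
\E[\Phi(C_{n+m})-\Phi(C_n)\mid C_n]\ge\gamma^m\Delta_m(C_n).
\]
Since $\Phi(C_n)$ is increasing and at most $2$,
\[
\sum_n\E[\Delta_m(C_n);F_n]\le2m\gamma^{-m}.
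\]
The Poisson process spends a mean time $1/N$ at each $n$. By Lemma~\ref{lem:seed} at time $\alpha_1$, the integral is thus at most
\[
\frac{2m}{\gamma^mN}+2(\alpha_2-\alpha_1)(\varepsilon+o(1)).
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Pass to a further subsequence, by a diagonal argument, along which $\E\Delta_m(C(\alpha))\to0$ for all $m$ and almost all $\alpha>\alpha_0$. We call these values of $\alpha$ \emph{regular}.

\subsection{The cavity equation}\label{sec:cavity}

Fix a regular $\alpha$ and an integer $j$, and write $C=C(\alpha)$. Let $C^\circ$ be the cone of the vectors that avoid the first $j$ equations. Its law is that of $C$ conditioned on these equations being empty, an event of probability at least $e^{-jk\alpha}$. Hence $\E\Delta_m(C^\circ)\to0$ for every $m$.

The remaining vectors are independent of $C^\circ$, and their number is bounded in probability. Whp each has exactly one entry in the first $j$ equations, and their other, \emph{outer}, entries occupy distinct equations. Up to $o(1)$ in total variation, the set $I$ of these outer positions is a uniform sample. By \eqref{eq:split}, whp $C^\circ$ splits on $I$. Moreover, $se_i\in C$ with $i>j$ implies $se_i\in C^\circ+\R^I$. So
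\begin{equation}\label{eq:stable}
\phi_s(C)-\phi_s(C^\circ)\to0\quad\text{in probability.}
\end{equation}

For $i\le j$, a \emph{supplier} of $(i,s)$ is a vector whose only entry in the first $j$ equations has position $i$ and sign $s$, and whose outer entries are all removable in $C^\circ$. Given $C^\circ$, the numbers $M_{i,s}$ of suppliers are independent Poisson variables with means
\begin{equation}\label{eq:means}
p_s\,k\alpha\,\psi(C^\circ)^{k-1}+O(1/N).
\end{equation}
Clearly $M_{i,s}\ge1$ implies $se_i\in C$.

Conversely, let $x$ solve \eqref{eq:system} for some $b$ supported in the first $j$ equations. The vectors that avoid these equations contribute an element of $C^\circ\cap\R^I$, which cancels the outer entries of the other vectors used. By splitting, all those outer entries are removable. Thus whp
\begin{equation}\label{eq:need}
\begin{gathered}
\text{every such $x$ uses a supplier of $(i,\sgn b_i)$}\\
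\text{for each $i$ with $b_i\ne0$.}
\end{gathered}
\end{equation}
In particular, whp $se_i\in C$ exactly when $M_{i,s}\ge1$.

\begin{lemma}\label{lem:cavity}
We have $\alpha_0\ge\alpha_*$. At every regular $\alpha$, $\psi(C)\to\psi$ and $\phi_\pm(C)\to\phi_\pm$ in probability, with the limits \eqref{eq:order}.
\end{lemma}

\begin{proof}
Let $X_i$ be the indicator of $se_i\in C$, and put $F=1-\exp(-p_sk\alpha\psi(C)^{k-1})$. By symmetry,
\[
\E(\phi_s(C)-F)^2=\E(X_1-F)(X_2-F)+O(1/N).
\]
Take $j=2$. At a cost $o(1)$ we may replace $C$ by $C^\circ$ in $F$, by \eqref{eq:stable}, and replace $X_i$ by the indicator of $M_{i,s}\ge1$. By \eqref{eq:means} and conditional independence, the right side tends to zero. Consequently
\[
\psi(C)-\Psi\big(k\alpha\psi(C)^{k-1}\big)\to0\quad\text{in probability.}
\]

By Lemma~\ref{lem:seed}, $\psi(C)$ is bounded away from zero in probability. So $z=\Psi(k\alpha z^{k-1})$ has a positive root, which means $\alpha\ge\alpha_*$. Regular values are dense, and therefore $\alpha_0\ge\alpha_*$.

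Whp $\psi(C)$ is within $o(1)$ of $\Psi(\tilde t(\alpha))$ or of $\Psi(t(\alpha))$. To exclude the first value, take a regular $\alpha'<\alpha$. Whp
\[
\psi(C(\alpha))\ge\psi(C(\alpha'))\ge\Psi(\tilde t(\alpha'))-o(1),
\]
and $\tilde t(\alpha')>\tilde t(\alpha)$ by Lemma~\ref{lem:branches}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(a). It also shows that the $M_{i,s}$ converge jointly to independent variables $\Po(p_st)$, and that their means converge.

\subsection{Active unknowns and the dimension}

Let $\alpha$ be regular. By \eqref{eq:split}, whp an extra vector $a$ satisfies $-a\in C$ exactly when all its entries are removable. The Mecke formula gives $\E U/N\to\alpha\psi^k$.

If two extra vectors $a,a'$ are added, then $a$ is active exactly when $-a-xa'\in C$ for some $x\ge0$. Splitting on their $2k$ positions shows that whp the same criterion holds for each of them. Hence $\E U^2/N^2\to(\alpha\psi^k)^2$, which proves the first limit in \eqref{eq:size}.

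Some solution is positive on all active unknowns. Therefore $\dim\mathcal X=U-\dim H$, where $H$ is now the span of the active vectors. Let $R$ be the set of frozen equations. The limit law of the $M_{i,s}$ for $j=2$ gives the first two moments of $|R|$, and so $|R|/N\to\phi_+\phi_-$ in probability.

If $i\in R$, adding representations of $e_i$ and $-e_i$ gives an element of $\mathcal X$. The vectors used in them are thus active, and $e_i\in H$. So $\dim H\ge|R|$.

On the other hand, adding a vector whose entries are all removable freezes all $k$ of its equations. By the Mecke formula, the mean number of active vectors not supported in $R$ is $o(N)$. Hence $\E(\dim H-|R|)=o(N)$, which proves the second limit in \eqref{eq:size}.

\subsection{A local test and the core}

We define a test that uses only signs. Every entry \emph{passes level $0$}. An entry of sign $s$ in equation $i$ \emph{passes level $\ell+1$} if some vector has an entry of sign $-s$ in equation $i$ and all its other entries pass level $\ell$.

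In the bipartite graph of vectors and equations, a neighbourhood of fixed radius around a given equation is whp a tree, and it converges in law to a Poisson branching process. The test never returns to the vector it came from, because that vector has the wrong sign. A new random entry therefore passes level $\ell$ with limiting probability $\psi_\ell$, where
\[
\psi_0=1,\qquad\psi_{\ell+1}=\Psi(k\alpha\psi_\ell^{k-1}).
\]
This sequence decreases to the largest root, which is $\psi$.

Entries of core vectors pass every level. The mean size of the core is thus at most $(\alpha\psi_\ell^k+o(1))N$ for every $\ell$. The core contains the active unknowns, and $\E U/N\to\alpha\psi^k$. So the mean number of inactive unknowns in the core is $o(N)$.

Fix a sign $s$. Let $P_\ell$ be the event that some vector has an entry of sign $s$ in equation $1$ and all its other entries pass level $\ell$. In a representation of $se_1$, every other equation covered by the vectors used must receive both signs. Hence $se_1\in C$ implies $P_\ell$ whenever the relevant neighbourhood is a tree. For the same reason, whp the outer entries of all suppliers pass level $\ell$. Comparing $\PP(P_\ell)$ with Lemma~\ref{lem:cavity}, we find at regular $\alpha$
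\begin{equation}\label{eq:local}
\lim_{\ell\to\infty}\limsup_{N\to\infty}\PP(P_\ell\text{ holds and }se_1\notin C)=0 .
\end{equation}

\subsection{Robustness}

By symmetry we may take the support of $b$ to be the first $j=j_++j_-$ equations. Put $M=\min_{i\le j}M_{i,\sgn b_i}$. We show that whp $D(b)=M$, which gives \eqref{eq:robust} at regular $\alpha$.

By \eqref{eq:need}, deleting the suppliers of a minimizing $i$ destroys solvability. So whp $D(b)\le M$.

For the converse we must exclude cheaper deletions anywhere in the system. Fix $d$ and $s$. Let $Q$ be the event that deleting some set $J$ of vectors, with $|J|\le d$ and $|J|<M_{1,s}$, removes $se_1$ from the cone. It suffices to show that $\PP(Q)\to0$. Indeed, the same then holds for each $i\le j$, the variable $M$ is bounded in probability, and $b$ stays in the cone as long as all its terms do.

Choose $\eta>0$ such that $\alpha'=(1-\eta)\alpha$ is regular. Thin the system by deleting each vector independently with probability $\eta$. The result has the law of the system at time $\alpha'$. Its suppliers are suppliers of the original system. Comparing means, the probability that $(1,s)$ loses a supplier is at most $t(\alpha)-t(\alpha')+o(1)$.

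Fix $\ell$. Suppose that $Q$ holds and that the neighbourhood of equation $1$ of radius $2\ell+4$ is a tree. Each supplier of $(1,s)$, together with the vectors at most $\ell$ steps beyond it, forms a branch of this tree. These $M_{1,s}$ branches are disjoint. We can therefore choose, from the original system alone, a set $J$ as above and a supplier whose branch avoids $J$.

Let $G$ be the event that this supplier survives the thinning and that its outer entries still pass level $\ell$. By the two preceding paragraphs,
\[
\PP(Q\cap G)\ge\PP(Q)-t(\alpha)+t(\alpha')-o(1).
\]
Given the original system, $G$ depends only on the thinning within the chosen branch. It is independent of the event that all of $J$ is deleted, which has probability at least $\eta^d$. If both occur, the thinned system satisfies $P_\ell$ although $se_1$ is not in its cone. This therefore has probability at least
\[
\eta^d\big[\PP(Q)-t(\alpha)+t(\alpha')-o(1)\big].
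\]
Let $N\to\infty$ and then $\ell\to\infty$, and apply \eqref{eq:local} at $\alpha'$. We obtain $\limsup\PP(Q)\le t(\alpha)-t(\alpha')$. Finally let $\alpha'$ increase to $\alpha$ through regular values.

\subsection{A fixed number of unknowns}\label{sec:fixed}

Let $\alpha>\alpha_0$ be arbitrary, and choose regular values $\alpha'<\alpha<\alpha''$. Whp the system of the first $\lfloor\alpha N\rfloor$ vectors contains the Poisson system at time $\alpha'$ and is contained in the one at time $\alpha''$. The quantities $U$, $\dim\mathcal X$, $D(b)$ and the size of the core do not decrease when vectors are added. Their limits are continuous in $\alpha$. Letting $\alpha'$ and $\alpha''$ tend to $\alpha$ completes the proof of Theorem~\ref{thm:main}(c). \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

In sparse systems with $k\ge3$ independent signs per unknown, the magnitudes of the coefficients influence where the solvable phase begins. For large $k$, Propositions~\ref{prop:residual} and \ref{prop:nonuniversal} give two ensembles with identical sign statistics whose thresholds are at most $2$ and at least $2^{k/4}$. Inside the solvable phase the magnitudes drop out of the active fraction, the dimension and the robustness $D(b)$ for sparse $b$. All three follow from the single equation $\Lambda(t)=\alpha$.

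Several questions remain. We have not determined $\alpha_c(N)$ or proved that it converges. We computed the residual norm only for symmetric ensembles, and we did not treat the ramp cost of \cite{LE2}. Ensembles in which every reaction has both reactants and products are not covered, since Lemma~\ref{lem:replace} needs vectors whose entries all have the same sign.

\end{document}
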